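\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DA}{D_{\mathrm{ARQ}}}

\begin{document}
\title{Feedback-based erasure broadcast to three or more identical receivers: the optimal decoding delay is the ARQ delay plus $\Theta((1-\rho)^{3/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender broadcasts a Bernoulli stream of packets to $n$ receivers over independent memoryless erasure links with a common success probability $\mu$. Feedback is perfect and immediate, and packet headers are free. For every fixed $n\ge 3$ and $0<\mu<1$, it is shown that the smallest mean decoding delay, when packets may be decoded in any order, exceeds the delay of single-receiver Automatic Repeat reQuest (ARQ) by $\Theta((1-\rho)^{3/2})$ slots as the load factor $\rho$ tends to 1. Thus the delay diverges, while the cost of serving the additional receivers vanishes. The lower bound covers linear and nonlinear zero-error codes whose decoding times do not depend on the packet contents. The upper bound is attained by a throughput-optimal linear code over any field of size at least $n$. The same code keeps the mean queue size at the sender within an additive constant of the minimum, and its in-order delay has the optimal order. The exponent $3/2$ comes from the probability that two receivers are up to date at the same time. All constants depend on $n$ and $\mu$.
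\end{abstract}

\section{Introduction}\label{intro}
This paper determines how much decoding delay is added when a heavily loaded sender with feedback serves several receivers instead of one. For a fixed number of receivers with independent, statistically identical erasure links, the added delay tends to zero as the load approaches capacity, and we find the order at which it does so.

\subsection{Background}
Let packets arrive at rate $\lambda$, let each link succeed with probability $\mu$, and let $\rho=\lambda/\mu<1$. With one receiver, ARQ has mean delay
\[
\DA=\frac{1-\mu}{\mu-\lambda}=\frac{1-\mu}{\mu}\cdot\frac1{1-\rho}.
\]
With several receivers, the sender has to code across packets to sustain loads close to 1. Three families of codes have been studied for this purpose.

{\bf 1. Codes that guarantee innovation: }
Here every reception gives a new linear equation to a receiver that is not yet up to date. The drop-when-seen algorithm of Sundararajan, Shah and M\'edard \cite{source} belongs to this family. It has full throughput and a short queue. However, a receiver may hold many equations that it cannot yet solve. The delay bound proved for such codes in \cite{source} is $O((1-\rho)^{-2})$.

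{\bf 2. Instantly decodable codes: }
Here every useful reception reveals a packet at once. For two receivers, Durvy, Fragouli and Thiran \cite{durvy} gave a code that also guarantees innovation, and it therefore has exactly the mean decoding delay of ARQ. They showed that no online code has both properties with three receivers; see \cite{keller} for the offline problem. Li, Wang and Lin \cite{liwanglin} proved that instantly decodable codes are asymptotically throughput optimal for a stored file with deadlines and at most three receivers.

{\bf 3. Codes that mix sparingly: }
A three-receiver module in \cite{source} guarantees innovation while combining few undecoded packets. Its delay was conjectured, on the basis of simulations, to be $O((1-\rho)^{-1})$. This line of work continues for more receivers in \cite{ssm,journal}, and related schemes are studied in \cite{barros,fu}.

\subsection{Motivation}
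The question raised in \cite{source} is how nearly a coded broadcast can reproduce the throughput, queue size and delay of ARQ. In view of the impossibility result of \cite{durvy}, the goal set there was a delay within a constant \emph{factor} of $\DA$. Such a bound still allows the \emph{difference} from $\DA$ to diverge. The impossibility result, on the other hand, shows only that some erasure pattern is harmful. To find the true cost of broadcasting, one has to determine how often a good code is forced into such a pattern, and how quickly it recovers.

\section{Our contribution}\label{contrib}
All results refer to the model of Section \ref{setup}, with $n\ge3$ and $\mu\in(0,1)$ fixed. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $\mu$, and may change from line to line. ``For $\rho$ close to 1'' means for $\rho_0\le\rho<1$, where $\rho_0\in[1/2,1)$ depends only on $n$ and $\mu$.

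\subsection{Decoding delay}
Let $D_j$ be the mean decoding delay at receiver $j$. Every scheme has $D_j\ge\DA$ (Lemma \ref{baseline}).

\begin{theorem}\label{upper}
\it Over any finite field with at least $n$ elements, there is a randomized linear scheme that does not depend on $\lambda$, has the innovation guarantee property, and for $\rho$ close to 1 satisfies
\[
D_j\le \DA+C(1-\rho)^{3/2},\qquad j=1,\ldots,n.
\]
\end{theorem}

\begin{theorem}\label{lower}
\it For $\rho$ close to 1, every scheme in the sense of Section \ref{setup}, whether linear or not, satisfies
\[
\frac1n\sum_{j=1}^n D_j\ge \DA+c(1-\rho)^{3/2}.
\]
\end{theorem}

Hence the optimal decoding delay, averaged over the receivers, is $\DA+\Theta((1-\rho)^{3/2})$. The exponent is the same for every $n\ge3$.

{\bf Example:}
Suppose receivers 1 and 2 are up to date. A packet $x$ arrives and reaches only receiver 2. Then a packet $y$ arrives and reaches only receiver 1. To serve both of them, the sender must now combine $x$ with $y$, and receiver 3, which has neither, cannot decode. This pattern starts from \emph{two} empty queues. The two queues share their arrivals, and they are empty together with probability of order $(1-\rho)^{3/2}$. Theorem \ref{upper} shows that all other obstructions can be made at most this costly. In particular, the code has to remain instantly decodable during almost all the periods in which only one queue is short, since these have probability of order $1-\rho$.

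\subsection{Queue management}
Let $Q(t)$ be the number of packets stored at the sender, and let $Q_j(t)$ be the backlog that receiver $j$ would have under ARQ if it were alone. Every reliable scheme has $Q(t)\ge\max_jQ_j(t)$ (Lemma \ref{baseline}). The low decoding delay costs little in storage or in-order delay.

\begin{theorem}\label{queue}
\it For $\rho$ close to 1, the scheme of Theorem \ref{upper} also has the following properties:
\begin{enumerate}
\item[(a)] $\limsup_{t\to\infty}\E[Q(t)-\max_jQ_j(t)]\le C$;
\item[(b)] the mean in-order delivery delay at each receiver is at most $C/(1-\rho)$.
\end{enumerate}
\end{theorem}

Part (b) is only a statement about the order of growth. Our module differs from those of \cite{source,ssm}, and we make no claim about their delay.

\subsubsection*{Related earlier work}
Our queuing module is a variant of drop-when-seen \cite{source} in which the sender chooses which packet each receiver sees next. The lower bound is a quantitative, nonlinear version of the obstruction found in \cite{durvy}. Sorting packets by the set of receivers that lack them is standard for this channel \cite{wang,athan}, and max-weight control \cite{tassiulas} has been applied to coding decisions in \cite{athan,neely}. The use of slowly growing safety stocks, and the aim of a bounded additive loss in heavy traffic, come from stochastic network control \cite{meyn,busic}. Lemma \ref{paintbox} combines Kingman's paintbox construction \cite{kingman} with a randomized form of R\'enyi's digit expansions \cite{renyi}. The step from drift bounds to exponential moments follows Hajek \cite{hajek}. The exponent $3/2$ appears in the work of Flatto and Hahn \cite{flatto} on two exponential servers with common arrivals. For our slotted queues we derive it from a theorem of Denisov and Wachtel \cite{dw}.

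\subsection{Organization}
Section \ref{setup} gives the model. Section \ref{algorithm} describes the scheme, and Section \ref{properties} proves its main drift estimate. Section \ref{queuesection} treats the queue size, and Section \ref{delaysection} the delay. Sections \ref{extensions} and \ref{conc} discuss limitations and conclude. The random walk estimate is proved in the appendix.

\section{The setup}\label{setup}
We use the channel and traffic model of \cite{source}. Write $[n]=\{1,\ldots,n\}$, $\bar\mu=1-\mu$, $\bar\lambda=1-\lambda$, and
\[
\epsilon=\mu-\lambda=\mu(1-\rho).
\]

\subsection*{Arrivals, service and timing}
The system starts empty. At the start of slot $t\ge1$, $a(t)\in\{0,1\}$ packets arrive. The sender then transmits once. We put $s_j(t)=1$ if receiver $j$ gets the transmission, and $s_j(t)=0$ if it is erased. All these variables are independent, with $\E a(t)=\lambda$ and $\E s_j(t)=\mu$. The sender learns every $s_j(t)$ before the slot ends. The \emph{virtual queue} of receiver $j$ at the end of slot $t$ is
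\begin{equation}\label{lindley}
Q_j(t)=\big(Q_j(t-1)+a(t)-s_j(t)\big)^+=\max_{0\le t'\le t}\ \sum_{t'<m\le t}\big(a(m)-s_j(m)\big).
\end{equation}
It increases in distribution to the geometric law $(1-\alpha)\alpha^k$, $k\ge0$, where $\alpha=\lambda\bar\mu/(\mu\bar\lambda)=1-\epsilon/(\mu\bar\lambda)$. The mean of this law is $\lambda\DA$.

\subsection*{Coding schemes}
Packets and transmissions are symbols of a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. In slot $t$, a \emph{scheme} sends a function $f_t$ of the packets that have arrived. The choice of $f_t$ may depend on the arrival times so far, the past erasures and an independent random seed. The receivers are told $f_t$ at no cost. A receiver has \emph{decoded} a packet if the symbols it has received determine that packet, whatever the contents of all the packets are. The \emph{physical queue} $Q(t)$ is the number of symbols kept by the sender at the end of slot $t$. Later transmissions depend on earlier packets only through these symbols.

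In a linear scheme, $\Sigma$ is a vector space over $\mathbb F_q$, and we identify packets with unit coefficient vectors. Let $V$ be the span of the packets that have arrived, and $V_j$ the span of the combinations received by $j$. The scheme has the \emph{innovation guarantee property} if each transmission lies outside every $V_j$ that differs from $V$. Such a scheme is throughput optimal, since $V_j=V$ whenever $Q_j(t)=0$.

\begin{definition}[Mean delay]
Let $U_j(t)$ be the number of packets that have arrived and that receiver $j$ has not decoded by the end of slot $t$. The \emph{mean decoding delay} is the accumulated waiting time per arrival,
\[
D_j=\limsup_{m\to\infty}\frac1{\lambda m}\sum_{t=1}^m\E U_j(t).
\]
The \emph{mean delivery delay} is defined in the same way, except that a packet waits until it and all earlier packets have been decoded.
\end{definition}

\begin{lemma}\label{baseline}
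\it Every scheme has $U_j(t)\ge Q_j(t)$, and hence $D_j\ge\DA$. If every packet is eventually decoded by every receiver, then also $Q(t)\ge\max_jQ_j(t)$.
\end{lemma}
\begin{IEEEproof}
By (\ref{lindley}), $Q_j(t)=k-l$, where $k$ packets arrive and $j$ has $l$ receptions in some interval ending at $t$. Fix the contents of all other packets. The observations of $j$ up to time $t$ then take at most $|\Sigma|^l$ values, so it has decoded at most $l$ of the $k$ packets. All its observations, including future ones, take at most $|\Sigma|^{l+Q(t)}$ values. Eventual decoding therefore requires $l+Q(t)\ge k$.
\end{IEEEproof}

Both of our delay bounds rest on the following estimate, which is proved in the appendix.

\begin{lemma}\label{corner}
\it For each integer $k\ge0$, the probability $\PP[Q_1(t)\le k,\ Q_2(t)\le k]$ decreases to a limit $u(k)$ as $t\to\infty$. For $\rho$ close to 1,
\[
u(0)\ge c\,\epsilon^{3/2}\qquad\text{and}\qquad u(k)\le C(k+1)^{3/2}\epsilon^{3/2}\quad\text{for all }k\ge0.
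\]
\end{lemma}

\section{The algorithm}\label{algorithm}
\subsection{An intuitive description}
Sort the packets into pools according to the set of receivers that want them. If the receivers are partitioned into blocks, and one packet from the pool of each block is included in the transmission, then each receiver finds exactly one packet that it wants. We show that the choice of partition can steer the pool sizes in every direction that leaves the virtual queues unchanged.

The sender uses this freedom for three purposes. It keeps every pool stocked, so that all partitions stay available. It keeps the sets of wanted packets almost nested, so that the physical queue is short. Finally, when one receiver comes close to catching up, it builds for each of the others a reserve of packets wanted by that receiver alone. These reserves complete any packet of the leading receiver to a partition. If they run out, the sender gives up instant decoding for a short time, but never innovation.

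\subsection{The queuing module}
Let $q\ge n$. For each receiver $j$ the sender keeps a set $W_j$ of \emph{wanted} packets and a subset $B_j\subseteq W_j$ of \emph{blocking} packets. All these sets are initially empty. Receiver $j$ is \emph{active} if $W_j\neq\emptyset$. Each slot consists of the following steps.
\begin{enumerate}
\item {\it Arrival:} Add the new packet, if any, to the queue and to every $W_j$.
\item {\it Transmission:} Obtain from the coding module a \emph{target} $\mathbf p^{(j)}\in W_j$ for each active $j$. Let $X$ be the set of targets. Send a combination $\mathbf y$ of the packets in $X$ such that, for each active $j$, the expansion of $\mathbf y$ modulo $V_j$ in the basis $W_j$ has a nonzero coefficient on $\mathbf p^{(j)}$.
\item {\it Feedback:} For each active $j$ that received $\mathbf y$, replace $B_j$ by $(B_j\cup(X\cap W_j))\setminus\{\mathbf p^{(j)}\}$, and remove $\mathbf p^{(j)}$ from $W_j$.
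\item {\it Queue update:} Drop the packets that lie in no $W_j$.
\end{enumerate}

\begin{lemma}\label{invariant}
\it For any choice of targets, these steps are well defined and guarantee innovation, and $|W_j|=Q_j(t)$ at the end of slot $t$. Whenever $B_j=\emptyset$, receiver $j$ has decoded every arrived packet outside $W_j$.
\end{lemma}
\begin{IEEEproof}
We show by induction that (i) $W_j$ is a basis of $V/V_j$, and (ii) every arrived packet outside $W_j$ lies in $V_j+\mathrm{span}(B_j)$. An arrival preserves both statements.

In step 2, the coefficient on $\mathbf p^{(j)}$ is a linear functional of $\mathbf y$ that equals 1 at $\mathbf y=\mathbf p^{(j)}$. Thus $\mathbf y$ has to avoid at most $n$ hyperplanes through the origin of $\mathbb F_q^{X}$. They contain at most $1+n(q^{|X|-1}-1)<q^{|X|}$ points, so $\mathbf y$ exists. By (i), it is innovative to every $j$ with $V_j\ne V$.

Suppose $j$ receives $\mathbf y$. The nonzero coefficient on $\mathbf p^{(j)}$ preserves (i). By (ii), the expansion of $\mathbf y$ is supported on $B_j\cup(X\cap W_j)$. Hence $\mathbf p^{(j)}$ lies in the new $V_j$ plus the span of the new $B_j$, which preserves (ii). Finally, $|W_j|$ obeys the recursion (\ref{lindley}).
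\end{IEEEproof}

Call a slot \emph{mixed} if $|X\cap W_j|\ge2$ for some $j$. A set $B_j$ can gain elements only in a mixed slot.

From now on, the \emph{state} in slot $t$ means the state just after step 1. We write $\Delta$ for the change from slot $t$ to slot $t+1$, and $\E_t$ for expectation given the history up to the end of step 1 of slot $t$. Let
\[
w_j=|W_j|=Q_j(t-1)+a(t),\qquad w_{\min}=\min_jw_j,\qquad R=\sum_j|B_j|.
\]
For nonempty $T\subseteq[n]$, \emph{pool $T$} consists of the packets wanted by exactly the receivers in $T$. Its size is $N_T$, so that $w_j=\sum_{T\ni j}N_T$. The vector $N$ and the other real vectors below are indexed by the nonempty subsets of $[n]$. The unit vectors are $e_T$, and $e_\emptyset=0$. In one slot at most $n$ packets change pools and at most one arrives, so $\|\Delta N\|_1\le3n$. Also $|\Delta w_j|\le1$ and $|\Delta R|\le n^2$.

\subsection{Partitions of the receivers}
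If a packet of pool $T$ is the target of all receivers in $T$, its expected contribution to $\Delta N$ is
\[
b_T=-e_T+\sum_{T'\subseteq T}\bar\mu^{|T'|}\mu^{|T|-|T'|}e_{T'}.
\]
For a partition $\cP$ of $[n]$, put $v(\cP)=\mu e_{[n]}+\sum_{T\in\cP}b_T$. Sending one packet from the pool of each block of $\cP$ gives the expected change $v(\cP)-\epsilon e_{[n]}$, where the next arrival is included.

\begin{lemma}\label{paintbox}
\it There is a distribution $\nu$ that gives positive probability to every partition of $[n]$ and satisfies $\sum_{\cP}\nu(\cP)v(\cP)=0$.
\end{lemma}
\begin{IEEEproof}
After a packet has been repeated $k$ times, the set of receivers that lack it equals $T$ with probability $p^k_T=\bar\mu^{k|T|}(1-\bar\mu^k)^{n-|T|}$, where $0^0=1$. These vectors satisfy $p^{k+1}-p^k=\sum_Tp_T^kb_T$, $p^0=e_{[n]}$ and $p^k\to0$. Summing over $k$ gives
\[
\mu e_{[n]}+\sum_T\tau_Tb_T=0,\qquad\text{where }\ \tau_T=\mu\sum_{k\ge0}p^k_T.
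\]
It is therefore enough to find a random partition with full support that has each $T$ as a block with probability $\tau_T$.

We cut $[0,1]$ at random into intervals, so that for each $k\ge0$ the expected number of intervals of length $\bar\mu^k$ is $\mu$. We then give each receiver an independent uniform point, and group the receivers whose points share an interval. An interval of length $\bar\mu^k$ produces the block $T$ with probability $p_T^k$, so $T$ is a block with probability $\tau_T$.

It remains to construct the cutting. With probability $\mu$, leave $[0,1]$ whole. Otherwise, we cut off $m_k$ intervals of length $\bar\mu^k$ for $k=1,2,\ldots$, and we need the conditional mean of $m_k$ to be $\mu/\bar\mu$. Put $x_0=1$ and $x_k=x_{k-1}/\bar\mu-m_k$, so that the length left after stage $k$ is $\bar\mu^kx_k$. Suppose that $x_{k-1}\ge0$ and $\E x_{k-1}=1$. Then
\[
\E\lfloor x_{k-1}/\bar\mu\rfloor>1/\bar\mu-1=\mu/\bar\mu.
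\]
Toss an independent coin with success probability $(\mu/\bar\mu)/\E\lfloor x_{k-1}/\bar\mu\rfloor\in(0,1)$. Set $m_k=\lfloor x_{k-1}/\bar\mu\rfloor$ on success and $m_k=0$ on failure. Then $\E m_k=\mu/\bar\mu$, $x_k\ge0$ and $\E x_k=1$. The remaining length is nonincreasing and has mean $\bar\mu^k$, so it tends to zero almost surely.

With positive probability the first success occurs at a stage $k$ with $\bar\mu^{-k}\ge n$. There are then at least $n$ intervals, and every partition can occur.
\end{IEEEproof}

Let $\mathcal E=\{x:\sum_{T\ni j}x_T=0\text{ for all }j\}$. This is the space of changes to $N$ that preserve every $w_j$.

\begin{lemma}\label{control}
\it There is $\eta>0$, depending only on $n$ and $\mu$, such that for every vector $G$ and every $z\in\mathcal E$ with $\|z\|_1\le4$,
\[
\min_{\cP}\langle G,v(\cP)\rangle\le\eta\langle G,z\rangle.
\]
\end{lemma}
\begin{IEEEproof}
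The entries of $b_T$ on the sets containing $j$ add up to $-\mu\ind\{j\in T\}$. Hence $v(\cP)\in\mathcal E$. For $|T|\ge2$, compare the partition consisting of $T$ and singletons with the partition into singletons. The difference of their vectors is $b_T-\sum_{j\in T}b_{\{j\}}$, which is supported on subsets of $T$ and is nonzero at $T$. These $2^n-1-n$ differences are linearly independent, so they form a basis of $\mathcal E$.

Consequently $z=\sum_\cP c_\cP v(\cP)$, with $\sum_\cP c_\cP=0$ and $|c_\cP|\le C$. Since $\nu$ has full support, $\nu(\cP)+\eta c_\cP$ is a probability distribution for a small fixed $\eta$. Under it, the mean of $\langle G,v(\cP)\rangle$ is $\eta\langle G,z\rangle$.
\end{IEEEproof}

\subsection{The coding module}
Let $\tau=\min_T\tau_T\in(0,1]$. The module uses the following constants, none of which depends on $\lambda$:
\begin{equation}\label{constants}
\xi=\frac{(\mu\bar\mu)^n}{2},\quad H=\frac{10n^3}{\mu\xi},\quad \delta=\frac{\min(\eta,\mu\tau)}{8},\quad \kappa=\frac{\delta}{8n^2},\quad K=\left\lceil\frac{9n^2(n+H)}{\delta}\right\rceil.
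\end{equation}
The \emph{reserve level} of receiver $j$ is $r_j=\kappa(w_j^{1/4}-w_{\min})^+$, and we write $r=\sum_jr_je_{\{j\}}$. Since $w_j$ is an integer,
\begin{equation}\label{reserve}
0\le r_j\le\kappa(w_j-w_{\min}),\qquad|\Delta r_j|\le2\kappa.
\end{equation}
To measure how far the wanted sets are from being nested, define
\[
d_{ij}(x)=\sum_{T:\ i\in T,\ j\notin T}x_T,\qquad \Phi(x)=\sum_{i<j}\min\big(d_{ij}(x),d_{ji}(x)\big).
\]
Note that $d_{ij}(N)=|W_i\setminus W_j|$. To penalize small pools, let $\phi$ be the function on $\mathbb R$ with
\[
\phi(K)=0,\qquad\phi'(y)=-\min\big(1,(1-y/K)^+\big).
\]
It vanishes on $[K,\infty)$, satisfies $\phi(y)\ge(-y)^+$, and has a $(1/K)$-Lipschitz derivative. The potential of the state is
\[
F=F(N,r)=\Phi(N-r)+n\sum_j\phi(N_{\{j\}}-r_j)+H\sum_T\phi(N_T).
\]
For each pair $i<j$, select whichever of $d_{ij}$ and $d_{ji}$ is smaller at $N-r$. Let $\ell$ be the sum of the selected linear forms. Then $\Phi\le\ell$ everywhere, with equality at $N-r$. Define the weights
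\[
G_T=\ell(e_T)+n\,\phi'\big((N-r)_T\big)\ind\{|T|=1\}+H\phi'(N_T).
\]
The module applies the first of the following rules whose condition holds. Ties are broken in a fixed way. Unless stated otherwise, the packet taken from a pool is its oldest one.

\begin{enumerate}
\item[] {\it Rule 1 -- $N_{[n]}\le(1-\xi)K$:} Choose $i$ with $w_i=w_{\min}$. If $i$ is active, let $T\ni i$ maximize $N_T$, and make one packet of pool $T$ the target of all receivers in $T$. Otherwise put $T=\emptyset$. Each active $j\notin T$ gets its target from pool $\{j\}$ if $N_{\{j\}}\ge K$, and otherwise from the largest pool that it wants.

\item[] {\it Rule 2 -- some pool is empty:} Make one packet of pool $[n]$ the target of all receivers.

\item[] {\it Rule 3 -- all other states:} With probability $1/2$ draw $\cP$ from $\nu$, and otherwise let $\cP$ minimize $\langle G,v(\cP)\rangle$. For each block $T\in\cP$, make one packet of pool $T$ the target of all receivers in $T$. Take a packet that belongs to some $B_j$ if the pool contains one.
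\end{enumerate}

Rules 2 and 3 never produce a mixed slot. Rule 1 can produce one only if $N_{\{j\}}<K$ for some $j\ne i$. Whether a slot is mixed is thus determined by its state.

\section{Properties of the coding module}\label{properties}
We first show that a small potential implies a short queue, and that it rules out mixing unless two receivers are almost up to date.

\begin{lemma}\label{meaning}
\it In every state, $F\ge0$ and
\begin{equation}\label{slack}
\sum_TN_T-\max_jw_j\le F+n\sum_jr_j.
\end{equation}
If the slot is mixed, there are $i\ne j$ with $w_i+w_j\le C(1+F)^4$.
\end{lemma}
\begin{IEEEproof}
We use the identity $d_{ji}(N)-d_{ij}(N)=w_j-w_i$, and the fact that $\Phi$ is $(n-1)$-Lipschitz in each singleton coordinate. If $w_j$ is maximal, then
\[
\sum_TN_T-w_j\le\sum_{i\ne j}d_{ij}(N)\le\Phi(N)\le\Phi(N-r)+n\sum_kr_k.
\]
This gives (\ref{slack}). Next let $x=(N-r)^+$, taken coordinatewise. Since $\phi(y)\ge(-y)^+$,
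\begin{equation}\label{Flower}
F\ge\Phi(x)+\sum_j(r_j-N_{\{j\}})^+\ge0.
\end{equation}
Let $i$ satisfy $w_i=w_{\min}$. By (\ref{reserve}), $r_i=0$. Hence, for each $j\ne i$, we have $d_{ij}(x)=d_{ij}(N)$ and
\[
d_{ji}(x)\ge d_{ji}(N)-r_j=d_{ij}(N)+w_j-w_i-r_j\ge d_{ij}(N).
\]
It follows that $F\ge\Phi(x)\ge\sum_{j\ne i}d_{ij}(N)\ge w_i-N_{[n]}$.

In a mixed slot, take $i$ as in Rule 1. We have $N_{[n]}\le K$, so $w_i\le F+K$. Also $N_{\{j\}}<K$ for some $j\ne i$, so (\ref{Flower}) gives $\kappa(w_j^{1/4}-w_i)\le r_j\le F+K$. These two bounds prove the last claim.
\end{IEEEproof}

The next lemma is the main estimate. When a virtual queue is very short, the sender may be unable to reduce $F$. We compensate by adding a bounded function of each $w_j$. This accounts for the fact that, near capacity, a short queue soon becomes longer.

\begin{lemma}\label{drift}
\it There are a bounded function $g\ge0$ and a constant $C_1$, both independent of $\lambda$, with the following property. Put
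\[
\Psi=F+R+\sum_jg(w_j),
\]
and call a state \emph{calm} if Rule 3 applies, $R=0$ and $\Psi\le C_1$. For $\rho$ close to 1, we have $|\Delta\Psi|\le C$ and
\[
\E_t\Delta\Psi\le\begin{cases}-\delta&\text{if the state is not calm},\\ 3\delta&\text{if the state is calm}.\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
Since $F$ is Lipschitz in $(N,r)$, there is a constant $J$ with $|\Delta(F+R)|\le J$. To get a finer bound, change $N$ first and then $r$. For the first change, use $\Phi\le\ell$ and the Lipschitz bound on $\phi'$. For the second, use (\ref{reserve}) and the fact that $F$ is $2n$-Lipschitz in each $r_j$. With (\ref{constants}), this gives
\begin{equation}\label{taylor}
\Delta F\le\langle G,\Delta N\rangle+\frac{n+H}{2K}(3n)^2+4n^2\kappa\le\langle G,\Delta N\rangle+\delta.
\end{equation}
Since $|G_T-H\phi'(N_T)|\le n^2$ and $\Delta R\le n^2$, we also have
\begin{equation}\label{crude}
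\Delta(F+R)\le H\sum_T\phi'(N_T)\Delta N_T+4n^3.
\end{equation}

{\it The function $g$:} Let $L=2^nK$ and $h_0=2(J+3)/(\mu\bar\mu)$. Put $h_k=(k+1)h_0$ for $k<L$, and $h_k=(h_{k-1}-\delta/(2n))^+$ for $k\ge L$. Only finitely many $h_k$ are nonzero. Define $g(k)=\sum_{m\ge k}h_m$. If $w_j=0$, then $\E_t\Delta g(w_j)=-\lambda h_0$. If $w_j=k\ge1$, then $w_j$ rises with probability $\lambda\bar\mu$ and falls with probability $\lambda\bar\mu+\epsilon$, so
\[
\E_t\Delta g(w_j)=-\lambda\bar\mu(h_k-h_{k-1})+\epsilon h_{k-1}.
\]
Take $\rho$ so close to 1 that $\lambda\ge\mu/2$, $\epsilon H\le\delta$ and $\epsilon Lh_0\le\delta/(2n)$. Then $\E_t\Delta g(w_j)\le\delta/n$ in every state, and $\E_t\Delta g(w_j)\le-J-2$ if $w_j<L$. The bound on $|\Delta\Psi|$ is now clear, and we consider four cases.

{\it Case 1 -- $w_{\min}<L$:} Here $\E_t\Delta\Psi\le J-(J+2)+\delta\le-1$. In the remaining cases we assume $w_{\min}\ge L$.

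{\it Case 2 -- Rule 1 applies:} The largest pool wanted by any receiver has at least $L/2^{n-1}=2K$ packets. So all targets come from pools of size at least $K$, at which $\phi'=0$. The other pools cannot shrink. Pool $[n]$ is one of them, it has $\phi'(N_{[n]})\le-\xi$, and it gains the next arrival. The first term of (\ref{crude}) thus has mean at most $-H\xi\lambda\le-5n^3$. Hence $\E_t\Delta\Psi\le-n^3+\delta\le-1$.

{\it Case 3 -- Rule 2 applies:} Only pool $[n]$ can shrink, by at most one packet, and $\phi'(N_{[n]})\ge-\xi$. An empty pool $T$ has $\phi'(N_T)=-1$, and gains the transmitted packet with probability $\bar\mu^{|T|}\mu^{n-|T|}\ge2\xi$. The first term of (\ref{crude}) has mean at most $-H\xi\le-5n^3$. Again $\E_t\Delta\Psi\le-1$.

{\it Case 4 -- Rule 3 applies:} By Lemma \ref{paintbox},
\[
\E_t\langle G,\Delta N\rangle=-\epsilon G_{[n]}+\tfrac12\min_\cP\langle G,v(\cP)\rangle.
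\]
Since $|G_{[n]}|\le H$, inequality (\ref{taylor}) gives
\begin{equation}\label{rule3}
\E_t\Delta\Psi\le3\delta+\tfrac12\min_\cP\langle G,v(\cP)\rangle+\E_t\Delta R.
\end{equation}
The minimum is nonpositive by Lemma \ref{control} with $z=0$. Also $\Delta R\le0$, because the slot is not mixed. So the drift is at most $3\delta$. We now show that in each of three situations one of the last two terms of (\ref{rule3}) is at most $-4\delta$.

(i) Suppose $R>0$, and let pool $T$ contain a blocking packet. With probability at least $\tau/2$, $T$ is a block of $\cP$. The packet taken from it then lies in some $B_j$, where necessarily $j\in T$, and leaves $B_j$ if $j$ receives. Thus $\E_t\Delta R\le-\mu\tau/2\le-4\delta$.

(ii) Suppose $N_{\{j\}}<r_j$ for some $j$. By (\ref{reserve}), $w_j-N_{\{j\}}\ge w_j/2\ge2^{n-1}K$. So there is $T\ni j$ with $|T|\ge2$ and $N_T\ge K$. Take
\[
z=e_{\{j\}}+e_{T\setminus\{j\}}-e_T\in\mathcal E.
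\]
We have $d_{jk}(z)=d_{kj}(z)=1$ for $k\in T\setminus\{j\}$, and all other forms $d_{ik}$ vanish at $z$. Hence $\ell(z)\le n-1$. In $\langle G,z\rangle$, the term $n\phi'(N_{\{j\}}-r_j)$ equals $-n$, the $\phi'$ term at $T$ is zero, and the other $\phi'$ terms are nonpositive. So $\langle G,z\rangle\le-1$. By Lemma \ref{control}, the middle term of (\ref{rule3}) is at most $-\eta/2\le-4\delta$.

(iii) Suppose $(N-r)_T\ge K$ and $(N-r)_{T'}\ge K$, where neither of $T,T'$ contains the other. Take
\[
z=e_{T\cup T'}+e_{T\cap T'}-e_T-e_{T'}\in\mathcal E.
\]
The set function $T\mapsto\ind\{i\in T,\ j\notin T\}$ is submodular, so $d_{ij}(z)\le0$ for all $i\ne j$. For $i\in T\setminus T'$ and $j\in T'\setminus T$ we have $d_{ij}(z)=d_{ji}(z)=-1$. Hence $\ell(z)\le-1$. The $\phi'$ terms vanish at $T$ and $T'$ and are nonpositive elsewhere. So $\langle G,z\rangle\le-1$, and we conclude as in (ii).

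If none of (i)--(iii) holds, then $R=0$ and $N-r\ge0$. A set that occurs in $d_{ij}$ is incomparable with every set that occurs in $d_{ji}$. Hence, for each pair, all terms of $d_{ij}(N-r)$ or all terms of $d_{ji}(N-r)$ are below $K$. Therefore $\Phi(N-r)\le n^22^nK$. Since $\phi\le K$ on $[0,\infty)$,
\[
\Psi\le C_1:=(n^22^n+n^2+2^nH)K+ng(0),
\]
and the state is calm.
\end{IEEEproof}

Let $\sigma(t)$ be the least $m\ge0$ for which the state in slot $t+m$ is calm.

\begin{corollary}\label{moments}
\it There are constants $\theta>0$ and $\beta\in(0,1/2)$, depending only on $n$ and $\mu$, such that for $\rho$ close to 1,
\begin{equation}\label{expdrift}
\E_te^{\theta\Psi(t+1)}\le(1-2\beta)e^{\theta\Psi(t)}+C\,\ind\{\text{slot $t$ is calm}\}.
\end{equation}
Moreover, $\sup_t\E\Psi(t)\le C$ and $\E_t\sigma(t)^2\le C(1+\Psi(t))^2$.
\end{corollary}
\begin{IEEEproof}
In a state that is not calm, $\E_te^{\theta\Delta\Psi}\le1-\theta\delta+C\theta^2\le1-\theta\delta/2$ for small $\theta$. In a calm state, $\Psi(t+1)\le C$. This proves (\ref{expdrift}) with $\beta=\theta\delta/4$. Since $\Psi(1)\le C$, iteration bounds $\E e^{\theta\Psi(t)}$, and hence $\E\Psi(t)$. Iterating only until the first calm state, and using $\Psi\ge0$, shows that the conditional probability of $\sigma(t)\ge m$ is at most $\min(1,e^{\theta\Psi(t)}(1-2\beta)^m)$. Multiplying by $2m$ and summing over $m$ gives the last claim.
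\end{IEEEproof}

\section{Queue size}\label{queuesection}
\begin{IEEEproof}[Proof of Theorem \ref{queue}(a)]
An arrival increases the physical queue and every $|W_j|$ by one. So $Q(t)-\max_jQ_j(t)$ equals the left side of (\ref{slack}) in slot $t+1$. By Corollary \ref{moments}, $\E F\le\E\Psi\le C$. It remains to bound the reserves. Separating the cases $w_j\le\epsilon^{-2}$ and $w_j>\epsilon^{-2}$, we get
\[
r_j\le\epsilon^{-1/2}\,\ind\{w_{\min}\le\epsilon^{-1/2}\}+\epsilon^{3/2}w_j.
\]
The geometric limit law of the virtual queues gives $\E w_j\le C/\epsilon$ and
\[
\limsup_{t\to\infty}\PP[w_{\min}\le\epsilon^{-1/2}]\le n(\epsilon^{-1/2}+1)(1-\alpha)\le C\epsilon^{1/2}.
\]
Hence $\limsup_t\E r_j\le C$.
\end{IEEEproof}

\section{Decoding delay}\label{delaysection}
\subsection{The upper bound}
\begin{IEEEproof}[Proof of Theorem \ref{upper}]
Lemma \ref{invariant} gives the innovation guarantee. We charge all excess delay to the mixed slots.

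Suppose $U_j(t)>Q_j(t)$. By Lemma \ref{invariant}, $B_j$ is nonempty at the end of slot $t$. Let $t'\le t$ be the last slot whose state has $B_j=\emptyset$. Slot $t'$ is mixed, and so it is not calm. In slots $t'+1,\ldots,t$ we have $R>0$. Hence $\sigma(t')\ge t-t'+1$. Every undecoded packet outside $W_j$ left $W_j$ in one of the slots $t',\ldots,t$, so $U_j(t)-Q_j(t)\le\sigma(t')$. A given $t'$ arises in this way for at most $\sigma(t')$ values of $t$. By Corollary \ref{moments},
\begin{equation}\label{charge}
\sum_{t\le m}\E[U_j(t)-Q_j(t)]\le\sum_{t\le m}\E\big[\sigma(t)^2\ind\{t\text{ mixed}\}\big]\le C\sum_{t\le m}\E\big[(1+\Psi(t))^2\ind\{t\text{ mixed}\}\big].
\end{equation}

To estimate the last sum, introduce the weight
\[
\omega(t)=\sum_{i<k}\big(M+w_i(t)+w_k(t)\big)^{-2}.
\]
Here the constant $M\ge3$ is chosen so that $(1-2/M)^{-2}\le1+\beta$, which ensures that $\omega(t+1)\le(1+\beta)\omega(t)$. Together with (\ref{expdrift}), this gives
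\[
\E\big[\omega(t+1)e^{\theta\Psi(t+1)}\big]\le(1-\beta)\,\E\big[\omega(t)e^{\theta\Psi(t)}\big]+C\,\E\omega(t).
\]
Every nonnegative integer random variable $Y$ satisfies $\E(1+Y)^{-2}\le\sum_{l\ge0}2(l+1)^{-3}\PP[Y\le l]$. Apply this to $Y=\max(Q_i(t-1),Q_k(t-1))\le w_i(t)+w_k(t)$. By symmetry, dominated convergence and Lemma \ref{corner},
\begin{equation}\label{weighted}
\limsup_{t\to\infty}\E\big[\omega(t)e^{\theta\Psi(t)}\big]\le C\limsup_{t\to\infty}\E\omega(t)\le C\sum_{l\ge0}\frac{u(l)}{(l+1)^3}\le C\epsilon^{3/2}.
\end{equation}
By Lemma \ref{meaning} and $F\le\Psi$, a mixed slot has $\omega\ge c(1+\Psi)^{-8}$. Thus
\[
(1+\Psi)^2\ind\{\text{mixed}\}\le C(1+\Psi)^{10}\omega\le C\omega e^{\theta\Psi}.
\]
Insert this into (\ref{charge}), divide by $\lambda m$, and use (\ref{weighted}) and $\E Q_j(t)\to\lambda\DA$. We obtain $D_j\le\DA+C\epsilon^{3/2}$.
\end{IEEEproof}

\subsection{The lower bound}
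\begin{IEEEproof}[Proof of Theorem \ref{lower}]
Fix the seed and a history up to the end of slot $t$ with $Q_1(t)=Q_2(t)=0$. We claim that for some outcome of the next three slots, $U_j>Q_j$ holds for some $j\in\{1,2,3\}$ at one of the times $t,\ldots,t+3$.

Suppose not. Then $U_j=Q_j$ for these receivers and times, under every outcome. Let $o$ denote the contents of the packets that arrived by slot $t$. Receivers 1 and 2 know $o$.

{\it Slot $t+1$:} Let a packet $x$ arrive, and let only receiver 2 receive.

{\it Slot $t+2$:} Let a packet $y$ arrive, and let $f(o,x,y)$ be the transmitted symbol. If receiver 2 got it, its virtual queue would be empty, so it would decode $y$. Its earlier symbols do not depend on $y$. Hence $f$ is a bijection in $y$ for every $(o,x)$. The function $f$ is chosen before the erasures occur, so we may instead let only receiver 1 receive. Then $Q_1=1$, and receiver 1 decodes $x$ or $y$. It cannot decode $x$, because every value of $f$ is compatible with every $(o,x)$. Thus $y=\psi_o(f(o,x,y))$ for some maps $\psi_o:\Sigma\to\Sigma$. Each $\psi_o$ is onto, hence bijective, and so $f$ does not depend on $x$.

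{\it Slot $t+3$:} Let no packet arrive, and let all receivers get the transmitted symbol $f'(o,x,y)$. Now $Q_1=Q_2=0$. The earlier symbols of receiver 1 do not depend on $x$, and those of receiver 2 do not depend on $y$. Hence $f'$ is a bijection in $x$ for every $(o,y)$, and a bijection in $y$ for every $(o,x)$. The earlier symbols of receiver 3 depend only on $o$. Every value of $f'$ is compatible with every $(o,x)$ and with every $(o,y)$. So receiver 3 decodes neither $x$, nor $y$, nor any new packet of $o$. Yet $Q_3(t+2)\ge2$, so $Q_3$ decreases in this slot. This contradiction proves the claim.

Each outcome of three slots has probability at least $c$, since $\lambda\ge\mu/2$ and $\bar\lambda\ge\bar\mu$. The differences $U_j-Q_j$ are nonnegative integers by Lemma \ref{baseline}. Therefore
\[
\sum_{m=t}^{t+3}\sum_{j=1}^3\E[U_j(m)-Q_j(m)]\ge c\,\PP[Q_1(t)=Q_2(t)=0]\ge c\,u(0).
\]
Averaging over $t$ and using Lemma \ref{corner} gives $D_1+D_2+D_3\ge3\DA+c\epsilon^{3/2}$. The other receivers have $D_j\ge\DA$.
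\end{IEEEproof}

\subsection{Delivery delay}
\begin{IEEEproof}[Proof of Theorem \ref{queue}(b)]
Consider receiver $j$ and a packet that arrives in slot $t$. From slot $t$ on, let $Y$ be the number of packets in $W_j$ that arrived no later than this packet. It starts at $w_j(t)$ and never increases.

Suppose the state is calm and $Y>0$. The oldest packet of $W_j$ lies in some pool $T\ni j$, and it is the oldest packet of that pool. Since $R=0$, Rule 3 makes it the target of $j$ with probability at least $\tau/2$. So $Y$ has drift at most $-\mu\tau/2\le-4\delta$.

By Lemma \ref{drift}, the nonnegative process $\Psi+Y$ thus has drift at most $-\delta$ until the first calm state with $Y=0$. By optional stopping, the conditional mean time to reach that state is at most $(\Psi(t)+w_j(t))/\delta$. In that state $B_j=\emptyset$, so the packet and all earlier ones have been decoded. Summing over the arrival slots bounds the mean delivery delay by $\sup_t\E[\Psi(t)+w_j(t)]/(\lambda\delta)\le C/\epsilon$.
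\end{IEEEproof}

\section{Overhead and further extensions}\label{extensions}
The scheme needs one feedback bit per receiver per slot, combines at most $n$ packets in a transmission, and stores only original packets. In these respects it matches drop-when-seen. Its control is much heavier, since it tracks $2^n-1$ pools and optimizes over partitions. The constants in our proof grow at least exponentially with $n$, and $\rho_0$ is correspondingly close to 1. The theorems describe a fundamental limit, and they do not establish good performance at moderate loads.

We have not treated unequal or correlated links, delayed feedback, or a number of receivers that grows with the load. We also do not know whether the optimal excess delay divided by $(1-\rho)^{3/2}$ converges, or whether a sender that stores coded packets can reduce the constant in Theorem \ref{queue}(a) to zero while the excess delay still vanishes.

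\section{Conclusions}\label{conc}
With three or more receivers, no online code reproduces the decoding delay of ARQ exactly. For a fixed number of independent, identical links with perfect feedback, we have shown that the unavoidable loss is $\Theta((1-\rho)^{3/2})$ slots per packet. One linear code attains this order together with full throughput and a mean queue size within a constant of the minimum.

\begin{thebibliography}{99}
\bibitem{source} J. K. Sundararajan, D. Shah, and M. M\'edard, ``Feedback-based online network coding,'' arXiv:0904.1730, 2009.
\bibitem{durvy} M. Durvy, C. Fragouli, and P. Thiran, ``Towards reliable broadcasting using ACKs,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{keller} L. Keller, E. Drinea, and C. Fragouli, ``Online broadcasting with network coding,'' in \emph{Proc. NetCod}, 2008.
\bibitem{liwanglin} X. Li, C.-C. Wang, and X. Lin, ``On the capacity of immediately-decodable coding schemes for wireless stored-video broadcast with hard deadline constraints,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 29, 2011.
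\bibitem{ssm} J. K. Sundararajan, P. Sadeghi, and M. M\'edard, ``A feedback-based adaptive broadcast coding scheme for reducing in-order delivery delay,'' in \emph{Proc. NetCod}, 2009.
\bibitem{journal} J. K. Sundararajan, D. Shah, M. M\'edard, and P. Sadeghi, ``Feedback-based online network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{barros} J. Barros, R. A. Costa, D. Munaretto, and J. Widmer, ``Effective delay control in online network coding,'' arXiv:0901.4898.
\bibitem{fu} A. Fu, P. Sadeghi, and M. M\'edard, ``Dynamic rate adaptation for improved throughput and delay in wireless network coded broadcast,'' arXiv:1208.3806.
\bibitem{wang} C.-C. Wang, ``Capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' arXiv:1010.2436.
\bibitem{athan} S. Athanasiadou, M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Stable XOR-based policies for the broadcast erasure channel with feedback,'' arXiv:1211.5358.
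\bibitem{tassiulas} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{neely} M. J. Neely, A. S. Tehrani, and Z. Zhang, ``Dynamic index coding for wireless broadcast networks,'' arXiv:1108.1977.
\bibitem{meyn} S. P. Meyn, ``Dynamic safety-stocks for asymptotic optimality in stochastic networks,'' \emph{Queueing Systems}, vol. 50, 2005.
\bibitem{busic} A. Bu\v{s}i\'c and S. Meyn, ``Approximate optimality with bounded regret in dynamic matching models,'' \emph{ACM SIGMETRICS Perform. Eval. Rev.}, vol. 43, 2015.
\bibitem{kingman} J. F. C. Kingman, ``The representation of partition structures,'' \emph{J. London Math. Soc.}, vol. 18, 1978.
\bibitem{renyi} A. R\'enyi, ``Representations for real numbers and their ergodic properties,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 8, 1957.
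\bibitem{hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.
\bibitem{flatto} L. Flatto and S. Hahn, ``Two parallel queues created by arrivals with two demands I,'' \emph{SIAM J. Appl. Math.}, vol. 44, 1984.
\bibitem{dw} D. Denisov and V. Wachtel, ``Random walks in cones,'' \emph{Ann. Probab.}, vol. 43, no. 3, pp. 992--1044, 2015.
\bibitem{harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\bibitem{kaas} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol. 34, 1980.
\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{corner}}
Let $A(m)=\sum_{t\le m}a(t)$, $S_j(m)=\sum_{t\le m}s_j(t)$ and $Z_j(m)=S_j(m)-A(m)$ for $j=1,2$. Reversing the order of the slots in (\ref{lindley}) shows that
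\[
\PP[Q_1(t)\le k,\ Q_2(t)\le k]=\PP[Z_1(m)\ge-k,\ Z_2(m)\ge-k\text{ for all }m\le t].
\]
This decreases to the probability $u(k)$ that neither walk ever falls below $-k$. Let $\zeta$ be the first time at which $Z_1$ or $Z_2$ is negative, so that $u(0)=\PP[\zeta=\infty]$. Let $\PP_0$ be the law of the system when $\lambda=\mu$.

We use two known results. The first is Harris' inequality \cite{harris}: events that are increasing in a family of independent variables are positively correlated. The second is \cite[Theorem 1 and Example 2]{dw}. Consider a planar random walk with independent, identically distributed, bounded steps of mean zero, whose two coordinates have correlation $\varrho\in(-1,1)$. Start it at a point of the open positive quadrant from which it can move arbitrarily far along the diagonal without leaving the quadrant. Then the probability that it stays in the quadrant for $m$ steps is asymptotic to a positive constant times $m^{-\pi/(2\arccos(-\varrho))}$.

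Under $\PP_0$, the steps of $(Z_1,Z_2)$ have mean zero, variances $2\mu\bar\mu$ and covariance $\mu\bar\mu$. The step $(1,1)$ has positive probability. Applying the result to $(1,1)+(Z_1,Z_2)$, with $\arccos(-1/2)=2\pi/3$, gives
\begin{equation}\label{cone}
c\,m^{-3/4}\le\PP_0[\zeta>m]\le C\,m^{-3/4},\qquad m\ge1.
\end{equation}

{\it Comparison of $u(k)$ with $u(0)$:} For $k\ge1$, consider the events $\{\zeta>k^2\}$, $\{Z_1(k^2)\ge k\}$ and $\{Z_2(k^2)\ge k\}$. They are increasing in the variables $s_j(t)$ and $1-a(t)$. So their intersection is at least as likely under $\PP$ as under $\PP_0$. The last two events have positive $\PP_0$-probability, which is bounded away from zero in $k$ by the central limit theorem. By Harris' inequality and (\ref{cone}), the intersection has probability at least $ck^{-3/2}$. The Markov property at time $k^2$ now gives
\begin{equation}\label{harnack}
u(0)\ge c\,k^{-3/2}u(k).
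\end{equation}

{\it Lower bound on $u(0)$:} Take $k=\lceil1/\epsilon\rceil$. Since $\alpha\le1-\epsilon$, the union bound gives $u(k)\ge1-2\alpha^{k+1}\ge1-2/e$. By (\ref{harnack}), $u(0)\ge c\epsilon^{3/2}$.

{\it Upper bound on $u(0)$:} Let $m=\lceil\epsilon^{-2}\rceil$. Let $\gamma$ be the smaller of $m$ and the first $t$ with $\mu t-A(t)\ge2/\epsilon$. The likelihood ratio of $\PP$ to $\PP_0$ on the first $t$ slots is
\[
\Big(\frac\lambda\mu\Big)^{A(t)}\Big(\frac{\bar\lambda}{\bar\mu}\Big)^{t-A(t)}=\alpha^{A(t)-\mu t}\left[\Big(\frac\lambda\mu\Big)^{\mu}\Big(\frac{\bar\lambda}{\bar\mu}\Big)^{\bar\mu}\right]^t\le\alpha^{A(t)-\mu t},
\]
by the weighted inequality of arithmetic and geometric means. At $t=\gamma$ this is at most $\alpha^{-2/\epsilon-1}\le C$. Hence
\begin{equation}\label{tilt}
u(0)\le\PP[\zeta>\gamma]\le C\,\PP_0[\zeta>\gamma]\le C\,\PP_0[\zeta>m]+C\,\PP_0[\zeta>\gamma,\ \gamma<m].
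\end{equation}
To bound the last probability, condition on the arrivals, which determine $\gamma$. The events $\{\zeta>\gamma\}$ and $\{S_j(\gamma)\ge\lfloor\mu\gamma\rfloor\}$, $j=1,2$, are increasing in the receptions. Each of the latter two has probability at least $1/2$, because a binomial median is at least the integer part of the mean \cite{kaas}. If $\gamma<m$, they imply $Z_j(\gamma)\ge2/\epsilon-1$. By Harris' inequality,
\[
\PP_0\big[\zeta>\gamma,\ \gamma<m,\ \min_jZ_j(\gamma)\ge2/\epsilon-1\big]\ge\tfrac14\,\PP_0[\zeta>\gamma,\ \gamma<m].
\]
The steps of each walk have variance at most $1/2$. By the strong Markov property and Kolmogorov's inequality, from such a position the probability that either walk becomes negative within $m$ further steps is at most $m/(2/\epsilon-1)^2$. This is at most $1/2$ for small $\epsilon$. Therefore $\PP_0[\zeta>\gamma,\ \gamma<m]\le8\,\PP_0[\zeta>m]$.

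Now (\ref{cone}) and (\ref{tilt}) give $u(0)\le Cm^{-3/4}\le C\epsilon^{3/2}$. The bound on $u(k)$ for $k\ge1$ follows from (\ref{harnack}). \hfill$\blacksquare$

\end{document}
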